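\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\beqref}[1]{{\bf\ref{#1}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Rounding one eigenvalue proves the quantization of optimally
synchronizable networks with integer interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $n\ge2$ coupled units is called optimal for synchronization when the $n-1$
nontrivial eigenvalues of its Laplacian share one positive value. Nishikawa and Motter
discovered that, if the link strengths are integers, this value is also an integer, so that the
total interaction strength is {\em quantized} in multiples of $n-1$. Their proof shows that the
eigenvalue is rational and then compares prime factors. Here we prove the same theorem, for
directed links with integer strengths of either sign, by a single substitution into the
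characteristic polynomial. No fractions, primes, or facts about divisibility are used.
Substituting two consecutive integers gives a lower bound on the spread of the eigenvalues of any
network with integer strengths. With an explicit construction, this yields a short derivation of
the minimum spread for binary networks with given numbers of nodes and links, a formula
conjectured by Nishikawa and Motter and first proved by Lu, Urschel, and Liu.
\end{abstract}

\noindent
Lasers, pacemaker cells, and electric generators can fall into step when they are coupled, and
whether they do depends on who is coupled to whom. For identical units with diffusive coupling,
the linear stability of synchrony depends on the network only through the eigenvalues of its
Laplacian matrix \cite{PC,NM06}, and the most favorable case is that in which the nontrivial
eigenvalues coincide \cite{NM06}. Nishikawa and Motter \cite{NM10} found that this case is
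subject to an arithmetic restriction: with $n$ nodes and links of unit strength, it can occur only
if the number of links is a multiple of $n-1$. This is why removing a link can make a network
optimal and adding one can spoil it.

The original proof (Ref.~\cite{NM10}, Supporting Information, Section~1) uses the trace to write
the common eigenvalue as a fraction, observes that its $(n-1)$th power is an integer, and follows
the prime factors of that integer. The shortest alternative we know replaces the last steps by the
rational root theorem, a familiar tool for Laplacian spectra (see, e.g., Ref.~\cite{CK},
Section~2.1). This moves the arithmetic into the proof of that theorem, where one must still
reduce a fraction to lowest terms, clear denominators, and apply Euclid's lemma. The lemma can be
traded for a descent argument, as in classical irrationality proofs \cite{Ded,Gold}. All of these
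routes first show that the eigenvalue is rational and then eliminate its denominator.

Here we show that both stages can be omitted. The reason is visible in a small example. If a
network with four nodes and seven unit links were optimal, its characteristic polynomial would be
$x\,p(x)$ with $p(x)=(x-7/3)^3$. But $p$ has integer coefficients, whereas $p(3)$ lies strictly
between $0$ and $1$. The general proof is no longer than this example. The principle behind it,
that there is no integer between $0$ and $1$, is the standard one of Diophantine approximation,
and subtracting a neighboring integer is also the first move in the descent arguments just cited.
Our observation is that, when all the roots coincide, this first move finishes the proof.

We then apply the same idea between the quantized values. For that range, Nishikawa and Motter
conjectured a formula for the smallest spread of the eigenvalues of a binary network
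\cite{NM10}. Lu and Liu \cite{LL} constructed networks with the conjectured spectrum, and Lu,
Urschel, and Liu \cite{LUL} proved the conjecture and showed that every minimizer has this
spectrum. We give a self-contained derivation of the formula and of its case of equality, which
also covers the networks with strengths $0,\pm1$ and with strengths $\pm1$ considered in
Ref.~\cite{NM10}.

\section*{Results}

\paragraph{Networks and their optimality.}
Consider $n\ge2$ nodes, and let the real number $A_{ij}$ be the strength with which node $j$ acts
on node $i$, where $A_{ii}=0$. The network is {\em binary} if every $A_{ij}$ is $0$ or $1$. Its
Laplacian $L$ is the matrix defined by
\begin{equation}\label{lap}
(Lv)_i=\sum_{j=1}^n A_{ij}(v_i-v_j).
\end{equation}
Since $L$ annihilates constant vectors, its eigenvalues can be listed with algebraic multiplicity
as $0,\lambda_2,\ldots,\lambda_n$. We write $\bar\lambda$ for the mean of
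$\lambda_2,\ldots,\lambda_n$. The total interaction strength, which for a binary network is the
number of links, is then
\begin{equation}\label{trace}
m:=\sum_{i,j}A_{ij}=\tr L=(n-1)\bar\lambda .
\end{equation}
As in Ref.~\cite{NM10}, a network is by definition {\em optimal} if
\begin{equation}\label{opt}
\lambda_2=\cdots=\lambda_n=\bar\lambda>0 .
\end{equation}
The interpretation of this condition in terms of stability range, coupling cost, and convergence
rate is given in Refs.~\cite{NM06,NM10} and plays no part in the proofs below.

If the $A_{ij}$ are integers, then $\det(xI-L)$ has integer coefficients and no constant term.
Hence the polynomial
\begin{equation}\label{poly}
p(x):=\frac{\det(xI-L)}{x}=\prod_{i=2}^n(x-\lambda_i)
\end{equation}
also has integer coefficients, and it takes integer values at the integers.

\paragraph{Quantization by rounding.}
The theorem of Nishikawa and Motter is the following. {\em In an optimal network with integer link
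strengths, $\bar\lambda$ is a positive integer $k$, and the total interaction strength is}
\begin{equation}\label{quant}
m=q_k:=k(n-1).
\end{equation}
To prove it, round $\bar\lambda$ up to the integer $k=\lceil\bar\lambda\rceil$. Then
\begin{equation}\label{key}
\boxed{\;0\;\le\;p(k)=(k-\bar\lambda)^{n-1}\;<\;1 .\;}
\end{equation}
Being an integer, $p(k)$ is zero. Thus $\bar\lambda=k$, and Eq.~\beqref{trace} gives
Eq.~\beqref{quant}. This completes the proof.

The links may be directed, their strengths may be negative, and $L$ need not be diagonalizable, so
the theorem is obtained in its original generality. For an optimal binary network we have
$0<m\le n(n-1)$, which restricts $k$ to $1,\ldots,n$. Each of these values occurs: it suffices to
let $k$ nodes send links to all other nodes \cite{NM06} (see {\it Materials and Methods}).

\paragraph{Landscape between the quantized values.}
For $m>0$, the departure from optimality is measured in Ref.~\cite{NM10} by the normalized spread
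$\sigma\ge0$, where
\begin{equation}\label{sigma}
\sigma^2:=\frac{V}{d^2(n-1)},\qquad
V:=\sum_{i=2}^n|\lambda_i-\bar\lambda|^2,\qquad d:=\frac mn .
\end{equation}
To bound it, we round $\bar\lambda$ in both directions. Choose an integer $k$ with
$q_k\le m\le q_{k+1}$, and let $s$ be the number of indices $i\ge2$ for which $\lambda_i$ is
neither $k$ nor $k+1$. {\em Every network with integer link strengths satisfies
\begin{equation}\label{bound}
V\;\ge\;\frac{(m-q_k)(q_{k+1}-m)}{n-1}+\frac s2 ,
\end{equation}
and equality holds if $s=0$} (see {\it Materials and Methods}). Each eigenvalue outside the two
integer levels thus raises the bound by $1/2$. This constant cannot be increased, as the directed
three-cycle shows: it has $m=3$, $k=1$, $\lambda_{2,3}=(3\pm\sqrt{-3})/2$, $s=2$, and $V=3/2$.

By Eq.~\beqref{trace}, the condition $s=0$ is equivalent to
\begin{equation}\label{spec}
p(x)=(x-k)^{q_{k+1}-m}\,(x-k-1)^{m-q_k}.
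\end{equation}
A binary network with this spectrum exists for every integer $0\le m\le n(n-1)$. Write $m=q_k+r$
with integers $0\le k,r\le n-1$. Let $k$ of the nodes $2,\ldots,n$ send links to all other nodes,
and let node $1$ send links to any $r$ other nodes. Then $r$ of the eigenvalues
$\lambda_2,\ldots,\lambda_n$ equal $k+1$ and the rest equal $k$ (see {\it Materials and Methods}).
Combining this with Eq.~\beqref{bound}, we recover the theorem of Lu, Urschel, and Liu.
{\em Among binary networks with $n$ nodes and $m$ links, $1\le m\le n(n-1)$, the smallest spread is
\begin{equation}\label{min}
\sigma_{\min}(m)=\frac{\sqrt{(m-q_k)(q_{k+1}-m)}}{(n-1)d},
\end{equation}
and a network attains it if and only if it satisfies Eq.~\beqref{spec}.}

The networks used here are not new. For $r=0$ they are the unions of directed stars of
Refs.~\cite{NM06,FS}, and the algorithm of Ref.~\cite{LL}, when started from a star, produces
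networks of the same form. That paper treats a larger family, with an analysis that involves at
least a dozen lemmas. For the existence statement alone, one subtraction suffices
(Eq.~\beqref{diag} below). As for the lower bound, we recall that Ref.~\cite{LUL} also relies on
the integrality of the characteristic polynomial. We have not been able to consult that proof in
detail, and we do not claim that our derivation of Eq.~\beqref{bound} is essentially different
from it.

\paragraph{Networks with negative interactions.}
Since Eq.~\beqref{bound} does not depend on the signs of the strengths, Eq.~\beqref{min} remains
the minimum, for $1\le m\le n(n-1)$, if we allow $A_{ij}=0,\pm1$ or even arbitrary integers. For
$m\ge n-1$ the minimizers have $\lambda_2,\ldots,\lambda_n\ge1$, so in this range the minimum is
also unchanged if these eigenvalues are required to have positive real parts.

The cusps become twice as far apart if absent links are forbidden. {\em Among networks with
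$A_{ij}=\pm1$ for all $i\ne j$ and a given even total strength $0<m\le n(n-1)$, the smallest
spread is
\begin{equation}\label{pm}
\sigma_{\min}(m)=\frac{\sqrt{(m-q_\ell)(q_{\ell+2}-m)}}{(n-1)d},
\end{equation}
where $\ell$ is an integer of the same parity as $n$ with $q_\ell\le m\le q_{\ell+2}$.} This is
Eq.~{\bf 8} of Ref.~\cite{NM10}, and it follows from the binary case by a change of variables (see
{\it Materials and Methods}). Here the minimum is taken with no condition on the signs of the
eigenvalues; the minimizers have $\lambda_2,\ldots,\lambda_n>0$ whenever $\ell\ge1$.

\section*{Conclusions}

The quantization theorem is a statement about divisibility, but it can be proved by an estimate of
size alone. The original argument reads the polynomial $p$ at $x=0$. This shows only that
$\bar\lambda^{n-1}$ is an integer, and further work is needed to exclude values such as $\sqrt2$.
Reading $p$ at an integer next to $\bar\lambda$ excludes all non-integer values at once.

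The same obstruction shapes the landscape between the optimal networks. When the link strengths
are integers, the eigenvalues that differ from a given integer cannot all be close to it, because
the product of their distances from it is at least one. The spread is therefore smallest when the
nontrivial eigenvalues sit exactly on the two integers that enclose their mean, and the cusps
occur where a single integer can accommodate them all.

\section*{Materials and Methods}

\subsection*{Lower bound on the spread}
We prove Eq.~\beqref{bound}. Remove from $p$ all factors $x-k$ and $x-k-1$, and call the remaining
polynomial $g$. It has degree $s$, and its coefficients are integers because long division by a
monic integer polynomial introduces no denominators. Hence $g(k)$ and $g(k+1)$ are nonzero
integers. If $s>0$, the $2s$ numbers $|\lambda-k|^2$ and $|\lambda-k-1|^2$, where $\lambda$ runs
over the roots of $g$ with multiplicity, have product $g(k)^2g(k+1)^2\ge1$. By the inequality of
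arithmetic and geometric means, their sum is at least $2s$. (This way of bounding a sum over the
roots of an integer polynomial is classical; compare Refs.~\cite{Schur,Siegel}.) Each of the other
$n-1-s$ roots of $p$ has $|\lambda-k|^2+|\lambda-k-1|^2=1$. Therefore
\begin{equation}\label{two}
\sum_{i=2}^n\bigl(|\lambda_i-k|^2+|\lambda_i-k-1|^2\bigr)\;\ge\;n-1+s,
\end{equation}
and this holds with equality if $s=0$.

Because the deviations $\lambda_i-\bar\lambda$ sum to zero, we have
$\sum_{i\ge2}|\lambda_i-c|^2=V+(n-1)(\bar\lambda-c)^2$ for every real $c$. With
$\theta:=\bar\lambda-k$, the left side of Eq.~\beqref{two} thus equals
\[
2V+(n-1)\bigl[\theta^2+(1-\theta)^2\bigr]=2V+(n-1)-2(n-1)\theta(1-\theta).
\]
It follows that $V\ge(n-1)\theta(1-\theta)+s/2$, with equality if $s=0$. This is
Eq.~\beqref{bound}, since $(n-1)\theta=m-q_k$ and $(n-1)(1-\theta)=q_{k+1}-m$.

\subsection*{Laplacian spectrum of superposed stars}
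We use the coordinates $v_1,\,v_2-v_1,\ldots,v_n-v_1$. By Eq.~\beqref{lap}, $Lv$ depends only on
the differences $v_i-v_1$, so in these coordinates any Laplacian takes the block form
\[
\begin{pmatrix}0&*\\ \mathbf{0}&M\end{pmatrix}.
\]
Here $M$ maps the differences $v_i-v_1$ to the differences $(Lv)_i-(Lv)_1$. It depends linearly on
$A$, and its eigenvalues are $\lambda_2,\ldots,\lambda_n$.

Suppose now that each node $j\ge2$ acts on all other nodes with a common strength $b_j$, while the
links leaving node $1$ are arbitrary. Then
$(Lv)_i=A_{i1}(v_i-v_1)+\sum_{j\ge2}b_j(v_i-v_j)$ for every $i$, and subtracting the case $i=1$
gives
\begin{equation}\label{diag}
(Lv)_i-(Lv)_1=\Bigl(A_{i1}+\sum_{j\ge2}b_j\Bigr)(v_i-v_1).
\end{equation}
Thus $M$ is diagonal, with $\lambda_i=A_{i1}+\sum_{j\ge2}b_j$. For the binary network described
after Eq.~\beqref{spec}, this reads $\lambda_i=A_{i1}+k$, which is $k+1$ for the $r$ nodes reached
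by node $1$ and $k$ for the others. Likewise, if nodes $1,\ldots,k$ send unit links to all other
nodes and there are no further links, then $M=kI$. This gives an optimal binary network for each
$k=1,\ldots,n$, and shows that the fully connected network has $M=nI$.

\subsection*{Reduction of strengths $\pm1$ to the binary case}
The relation $A_{ij}=2A'_{ij}-1$ for $i\ne j$ is a bijection between networks $A$ with strengths
$\pm1$ and binary networks $A'$, whose quantities we mark with primes. By linearity, $M=2M'-nI$.
Hence $\lambda_i=2\lambda_i'-n$, $m=2m'-n(n-1)$, and $V=4V'$. If $q_k\le m'\le q_{k+1}$ and
$\ell:=2k-n$, then
\[
m-q_\ell=2(m'-q_k),\qquad q_{\ell+2}-m=2(q_{k+1}-m').
\]
The minimum of $V'$ is $(m'-q_k)(q_{k+1}-m')/(n-1)$, so the minimum of $V$ is
$(m-q_\ell)(q_{\ell+2}-m)/(n-1)$. It is attained exactly when each of
$\lambda_2,\ldots,\lambda_n$ is $\ell$ or $\ell+2$. Substitution into Eq.~\beqref{sigma} gives
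Eq.~\beqref{pm}.

\end{document}
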